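# Estimation of the conditional tail copula with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the conditional tail copula can handle only a few covariates. We determine how many can be handled when $p$ covariates act on the marginal tails through unknown log-linear factors and leave the tail copula unchanged. The baseline margins are unknown, the number of responses is arbitrary but fixed, and the model is assumed accurate only for about $k$ extreme observations, with $p\le k^{1-\kappa}$ for some $\kappa>0$. For standard Gaussian covariates, the pointwise minimax rate over all tail copulas is $k^{-1/2}+(p/k)^{5/4}$, up to logarithms. Convex programming attains $k^{-1/2}+p/k$, up to logarithms, for every centered, nondegenerate sub-Gaussian design. If the continuous learning with errors problem is hard, no polynomial-time estimator improves this second rate by a power of the sample size. For Gaussian covariates, both rates are also obtained over Hölder classes of tail copulas. They coincide from smoothness $5/2$ onwards.

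**AMS Subject Classifications:** 62G32, 62G05, 62C20, 68Q17.

**Keywords:** Extremal dependence, Tail copula, High-dimensional covariate, Minimax rate.

## 1 Introduction

The dependence between large values of several variables can be interpreted only once the effect of covariates on each variable has been removed. Let $(X,Y)\in\mathbb R^p\times\mathbb R^d$, $d\ge2$, and assume that the conditional survival functions $\bar F_j(\cdot|x)$ of $Y_1,\dots,Y_d$ are continuous. For a nonempty $I\subset\{1,\dots,d\}$, let $S_I(\cdot|x)$ be the survival copula of $(Y_j)_{j\in I}$ given $X=x$, and put
$$\Lambda_I(y|x)=\lim_{\alpha\to0^+}\alpha^{-1}S_I(\alpha y|x).\tag{1}$$
The conditional tail copula $\Lambda$ corresponds to $I=\{1,\dots,d\}$. When these limits exist, there is a nonnegative random vector $\Theta$ with unit means such that, omitting $x$, $\Lambda_I(y)=\mathbb E\min_{j\in I}y_j\Theta_j$; see [8, Chapter 6]. The stable tail dependence functions $\ell_I(y)=\mathbb E\max_{j\in I}y_j\Theta_j$ satisfy
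$$\Lambda=\sum_{I\ne\emptyset}(-1)^{|I|+1}\ell_I.\tag{2}$$

Gardes and Girard [15] introduced a kernel estimator of $\Lambda(y|x)$ with unknown margins. Its error is of order $(nh^p\alpha)^{-1/2}$, where $h$ is the bandwidth and $\alpha$ the tail fraction. They point out that this confines the method to one or two covariates, and they suggest dimension reduction by average derivatives [16]. Weak convergence and bias correction were later obtained for fixed $p$ in [13, 14], and dependence on time is treated in [10].

In the proportional tails model of [11], a scedasis function common to all margins does not affect the empirical tail copula [12], whereas different scedasis functions change its limit [17]. High-dimensional covariates are considered in [5, 22] for a single response, and many responses without covariates in [4]. We know of no optimal rate for the tail copula when the number of covariates grows.

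We address this question for margins satisfying $\bar F_j(t|x)\approx e^{\beta_j^\top x-\iota_j}\bar F_j(t)$ in the tail. The vectors $\beta_j$ are unknown and need not be sparse, and the baselines $\bar F_j$ are unknown. As under the simplifying assumption for copulas [20], $\Lambda$ does not depend on these $p$ covariates. For the upper bounds, dependence on a few further covariates can be handled by localization (Section 3).

Inserting an estimator of $\beta$ is not enough. For $\Lambda(y)=\min(y_1,y_2)$ and standard Gaussian $X$, errors $u_1,u_2$ in the coefficients turn $\Lambda(1,1)=1$ into
$$\mathbb E\min(e^{-u_1^\top X},e^{-u_2^\top X})=1-|u_1-u_2|/\sqrt{2\pi}+\mathcal O(|u|^2).$$
With $k$ extremes, $|u|$ is typically of order $\sqrt{p/k}$. This bias then dominates the usual error $k^{-1/2}$ as soon as $p\to\infty$.

The following table summarizes the results for standard Gaussian covariates and a tail copula of Hölder smoothness $s\ge1$. The case $s=1$ places no restriction on the tail copula. Rates are given up to factors $n^{o(1)}$, and optimality in the second row is conditional on a lattice hardness assumption.

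| Estimators | Optimal rate | Largest $p$ allowing the rate $k^{-1/2}$ when $s=1$ |
|---|---|---|
| All | $k^{-1/2}+(p/k)^{\max(5/4,\,s/2)}$ | $k^{3/5}$ |
| Polynomial time | $k^{-1/2}+(p/k)^{\max(1,\,s/2)}$ | $k^{1/2}$ |

Thus an arbitrary tail copula, even a nondifferentiable one, can be estimated as if it had $5/2$ derivatives, whatever $d$ is. The reason is that $\beta$ is both a minimizer and a center of symmetry of a convex criterion. We show that at any approximate center, which need not be close to $\beta$, the bias equals a quantity that can be read from the data.

Several ingredients come from earlier work. The criterion is of the type used for expected shortfall in [21]. Adding noise and extrapolating is the idea of [7], and the exponent $s/2$ is familiar for smooth functionals [18]. The bias of residual-based statistics when $p$ exceeds the square root of the sample size is studied in [19]. Discrete Gaussian regression noise is used for statistical query lower bounds in [9]; see also [6] for computational thresholds in regression. Our reduction starts from [3] and uses a Gaussian decomposition of the secret, as is common in lattice cryptography [2].

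The estimators are defined in Section 2 and the results are stated in Section 3. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Estimation of the conditional tail copula

The sample consists of $4n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, split into blocks $\mathcal B_1,\dots,\mathcal B_4$ of size $n$. A tail fraction $\alpha=k/n$ is given. By homogeneity, it suffices to estimate $\Lambda$ at a fixed $y\in(0,1]^d$. Euclidean and Frobenius norms are written $|\cdot|$, and $\exp$ and $\ln$ act componentwise. Put
$$L=\ln n,\qquad\varepsilon=L/\sqrt k,\qquad\sigma=L^4\sqrt{p/k},\qquad\eta=\sigma^{5/2}+L^2\varepsilon .$$

The first block removes the baselines. With $\hat F_j(t)=n^{-1}(1+\#\{i\in\mathcal B_1:Y_{ij}\ge t\})$, let $E_{ij}=\ln(\alpha/\hat F_j(Y_{ij}))$. The second block gives a pilot estimator by Poisson regression: $(\tilde\beta_j,\tilde\iota_j)$ minimizes
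$$(b,\mu)\mapsto\sum_{i\in\mathcal B_2}\Big\{\frac1ne^{b^\top X_i-\mu}-\frac1k\mathbb I\{E_{ij}\ge0\}(b^\top X_i-\mu)\Big\}$$
over the ball of radius $L$ in $\mathbb R^{p+1}$. For a matrix $b$ with columns $b_1,\dots,b_d$ and $\mu\in\mathbb R^d$, define the convex criterion
$$\hat G_I^{(r)}(b,\mu)=\frac1k\sum_{i\in\mathcal B_r}\max_{j\in I}\,(E_{ij}-b_j^\top X_i+\mu_j)_+ .$$

**Minimization.** Let $M_I^{(r)}(\mu)$ be the minimum of $\hat G_I^{(r)}(b,\mu)$ over $|b-\tilde\beta|\le\sigma$. Set $\hat\iota_j=\tilde\iota_j-\ln M^{(3)}_{\{j\}}(\tilde\iota)$ and
$$\hat\Lambda(y)=\sum_{I\neq\emptyset}(-1)^{|I|+1}M_I^{(4)}(\hat\iota+\ln y).$$
All the programs involved are convex, and solving them to accuracy $1/n$ suffices. Hence $\hat\Lambda(y)$ is computable in polynomial time.

The other two estimators are designed for Gaussian covariates. Let $A_i$ be the $p\times d$ matrix with columns $\alpha^{-1}X_i\mathbb I\{E_{ij}\ge0\}$. The mean of the $A_i$ is the average derivative estimator of $\beta$, and
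$$\hat\Sigma^{(r)}(b)=\frac1{n(n-1)}\sum_{i\ne i'\in\mathcal B_r}(A_i-b)^\top(A_{i'}-b)$$
estimates $(b-\beta)^\top(b-\beta)$. Put $\check\mu_j=\frac12\hat\Sigma^{(2)}(0)_{jj}+\ln y_j$.

We also append $2d$ independent standard normal coordinates to each $X_i$. The criterion is then defined on $(p+2d)\times d$ matrices, and $p\times d$ matrices are padded with zeros. Let $\mathcal S$ be the set of matrices that vanish outside the last $d$ rows.

**Symmetry.** Fix $I$ and write $\hat G=\hat G_I^{(3)}(\cdot,\check\mu)$. A $p\times d$ matrix $b$ with $|b-\tilde\beta|\le\sigma$ is called *central* if there is a matrix $\xi$, $|\xi|\le\sigma$, such that $\Gamma(v)=\hat G(b+v)-\hat G(b)-\langle\xi,v\rangle$ satisfies
$$|\Gamma(v)-\Gamma(v')|\le3\sqrt\sigma\,|\Gamma(v)|+3\eta\quad\text{whenever }v^\top v=v'^\top v',\ |v|\le5\sigma.\tag{3}$$
The central matrices form a compact set. Let $\check b$ be its lexicographically first element, and put
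$$V(S)=\tfrac12\{\hat G(\check b+S)+\hat G(\check b-S)\}-\hat G(\check b),$$
$$\check\ell_I=\hat G_I^{(4)}(\check b,\check\mu)-\min\big\{V(S):S\in\mathcal S,\ |S^\top S-\hat\Sigma^{(4)}(\check b)|\le\sigma\eta\big\}.\tag{4}$$
The estimator $\check\Lambda(y)$ is obtained by inserting the $\check\ell_I$ in (2).

**Extrapolation.** Let $\bar S\in\mathcal S$ have as its last $d$ rows the square root of the positive part of $\hat\Sigma^{(3)}(\tilde\beta)$. For a smoothness index $s$ and $q=\lfloor s/2\rfloor$, set
$$\bar\Lambda(y)=\sum_{i=0}^q(-1)^i\binom{q+1}{i+1}\sum_{I\ne\emptyset}(-1)^{|I|+1}\hat G_I^{(4)}(\tilde\beta+\sqrt i\,\bar S,\check\mu).$$
This estimator is computable in polynomial time. Each of the three estimators is set to zero when it is undefined.

## 3 Main results

Throughout, $d$, $y$, $B\ge1$ and $\kappa>0$ are fixed, and
$$n^\kappa\le k\le n^{1-\kappa},\qquad1\le p\le k^{1-\kappa}.$$
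The first condition concerns the design.

**H.1** $\mathbb EX=0$ and, for all $u\in\mathbb R^p$, $\mathbb E(u^\top X)^2\ge|u|^2/B$ and $\mathbb Ee^{u^\top X}\le e^{B|u|^2}$.

The next two involve a function $\omega$ with $\mathbb E\omega(X)^2\le B/k$. This is the usual requirement that the approximation error be at most of the order of the standard error. Let $\bar F_j$ be the unconditional survival function of $Y_j$.

**H.2** There are vectors $\beta_j$, $|\beta_j|\le B$, such that, with $\iota_j=\ln\mathbb Ee^{\beta_j^\top X}$ and $c_j(x)=e^{\beta_j^\top x-\iota_j}$,
$$|\bar F_j(t|x)-c_j(x)\bar F_j(t)|\le\alpha\,\omega(x)\quad\text{whenever }\min(1,c_j(x))\bar F_j(t)\le10\alpha .$$

**H.3** The limits (1) exist and do not depend on $x$. For all $I$ and $a\in[0,10]^I$,
$$|\alpha^{-1}S_I(\alpha a|x)-\Lambda_I(a)|\le\omega(x).$$

Nothing is assumed about the body of the distribution. The margins need not belong to a domain of attraction, and $\Lambda$ need not be differentiable or positive. Define
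$$\rho_n(t)=k^{-1/2}+(p/k)^{t/2}.$$
"With high probability" means with probability tending to one, uniformly over the laws considered. Constants $C,c>0$ depend only on $d,y,B,\kappa$ and, where it appears, $s$.

**Theorem 1.** *Suppose **H.1**–**H.3** hold. With high probability,*
$$|\hat\Lambda(y)-\Lambda(y)|\le L^C\rho_n(2).$$

To go further, we use the following conditions.

**H.4** $X$ is standard Gaussian.

**H.5** The function $z\mapsto\Lambda(y_1e^{z_1},\dots,y_de^{z_d})$ has Hölder norm of order $s$ at most $B$ on $[-1,1]^d$.

This norm bounds the derivatives of order less than $s$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. The norm of order zero is the supremum norm. Let $\mathcal P_1$ be the class of laws satisfying **H.2**–**H.4**. For $s>1$, let $\mathcal P_s$ be the subclass satisfying **H.5**.

**Theorem 2.** *(i) Over $\mathcal P_1$, with high probability,*
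$$|\check\Lambda(y)-\Lambda(y)|\le L^C\rho_n(5/2).$$
*(ii) Over $\mathcal P_s$, $s>1$, with high probability, $|\bar\Lambda(y)-\Lambda(y)|\le L^C\rho_n(s)$.*

The better of these two rates is optimal.

**Theorem 3.** *For every $s\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_s}\ \mathbb P\Big(|T_n-\Lambda(y)|\ge L^{-C}\rho_n\big(\max(s,5/2)\big)\Big)\ge\frac12,$$
*where the infimum is over all estimators.*

The estimator $\check\Lambda$ requires a nonconvex search. The next assumption implies that its gain cannot be obtained efficiently.

**H.6** Consider independent pairs $(V_i,U_i)\in\mathbb R^m\times\mathbb R/\mathbb Z$ with $V_i\sim\mathcal N(0,I_m)$. No randomized algorithm with running time polynomial in $m$ distinguishes the following cases with an advantage bounded away from zero for all large $m$:

(a) $U_i$ is uniform and independent of $V_i$;

(b) $U_i=\sqrt m\,v^\top V_i+e_i\bmod1$, where $v$ is a hidden uniform unit vector and the $e_i$ are independent $\mathcal N(0,1/16)$ variables.

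This is the continuous learning with errors problem. In the normalization of [3], its frequency is $\sqrt{2\pi m}$ and its noise level is $\sqrt{2\pi}/4$. The main theorem of [3] covers frequencies at least $2\sqrt m$ and noise levels in $(0,1)$ with polynomially bounded ratio. It shows that an efficient distinguisher would give an efficient quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary, real arithmetic and Gaussian sampling are understood to polynomially many bits, and rounding errors are ignored.

**Theorem 4.** *Suppose **H.6** holds. Let $k=\lfloor n^{\kappa_1}\rfloor$ and $p=\lfloor k^{\kappa_2}\rfloor$ with rational $\kappa_1,\kappa_2\in(0,1)$. Let $s\ge1$ and $\gamma>0$. No randomized estimator $T_n$ computable in time polynomial in $n$ satisfies, for all large $n$,*
$$\sup_{\mathcal P_s}\ \mathbb P\Big(|T_n-\Lambda(y)|>n^{-\gamma}\rho_n\big(\max(s,2)\big)\Big)\le\frac14 .$$

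Since **H.4** implies **H.1**, Theorem 1 is optimal in the same sense among polynomial-time estimators. Solving $\rho_n(t)\asymp k^{-1/2}$ for $p$ gives the number of covariates that can be afforded.

**Corollary 1.** *Let $k$ and $p$ be as in Theorem 4. An error $k^{-1/2}n^{o(1)}$ is attainable with high probability over $\mathcal P_s$ if and only if $\kappa_2\le1-1/\max(s,5/2)$. Under **H.6**, it is attainable in polynomial time if and only if $\kappa_2\le1-1/\max(s,2)$.*

Finally, suppose that the tail copula varies with a further covariate $T\in\mathbb R^{p_0}$, and keep only the observations with $|T-t|\le h$. Assume that the design conditions hold for this restricted law. Assume also that the inequalities in **H.2** and **H.3** hold conditionally on $(X,T)$, with $\omega(X,T)$ and $\Lambda_I=\Lambda_I(\cdot|t)$. These inequalities are used only in Lemma 1, which still follows after averaging over $T$. Theorems 1 and 2 then apply to $\Lambda(y|t)$, with $k$ the local number of extremes, of order $nh^{p_0}\alpha$.

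## 4 Conclusion

With log-linear marginal tails and Gaussian covariates, an arbitrary tail copula can be estimated at essentially the usual rate after adjusting for about $k^{3/5}$ covariates, and no more. Under **H.6**, the limit for polynomial-time methods is $k^{1/2}$, and convex programming reaches it for all designs satisfying **H.1**.

The results are pointwise in $y$, and the logarithmic factors have not been optimized. No limit law or numerical study is given. Over all designs satisfying **H.1**, we show only that the minimax rate lies between $\rho_n(5/2)$ and $\rho_n(2)$, up to logarithms.

## 5 Proofs

A quantity is *negligible* if it is $\mathcal O(n^{-A})$ for every $A$. Note that $\sigma\le n^{-c}$ and $\eta=o(\sigma)$. Inequalities are meant for $n$ large. Each block is analyzed conditionally on the earlier ones.

### 5.1 Preliminary results

Lemmas 1–5 assume **H.1**–**H.3**. For an observation independent of $\mathcal B_1$, let $W_j=E_j-\ln c_j(X)$.

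**Lemma 1.** *With high probability, $\mathcal B_1$ is such that there is a function $\tilde\omega$ with $\mathbb E\tilde\omega(X)^2\le C\varepsilon^2$ and, for all $I$, $j$ and $t\in[-2,\infty)^d$,*
$$|\alpha^{-1}\mathbb P(\exists j\in I:W_j\ge t_j\,|\,x)-\ell_I(e^{-t})|\le\tilde\omega(x),\qquad|\alpha^{-1}\mathbb P(E_j\ge0\,|\,x)-c_j(x)|\le\tilde\omega(x).$$

**Proof** – The event $\{E_j\ge-\ln a\}$ equals $\{Y_j>t(a)\}$, where $t(a)$ is the $\lfloor ka\rfloor$-th largest $Y_{ij}$ in $\mathcal B_1$, with $t(a)=\infty$ if $ka<1$. Chernoff's inequality and a union bound over the uniform order statistics give, with high probability,
$$|\alpha^{-1}\bar F_j(t(a))-a|\le\varepsilon\max(a,1)^{1/2}\quad\text{for all }a\le1/\alpha.$$
The set where some $c_j(x)<10\alpha$ has negligible probability, and we put $\tilde\omega=(1+\sum_jc_j)/\alpha$ there. Elsewhere, for $a\le e^2\max(1,1/c_j(x))$, condition **H.2** applies at $t(a)$ and yields
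$$|\alpha^{-1}\mathbb P(E_j\ge-\ln a\,|\,x)-c_j(x)a|\le\omega(x)+C\varepsilon(1+c_j(x)).\tag{5}$$
The choice $a=1$ gives the second claim.

Now take $a=e^{-t_j}/c_j(x)$. The events $\{W_j\ge t_j\}$ and $\{\bar F_j(Y_j|x)\le\alpha e^{-t_j}\}$ are upper half-lines in $Y_j$, hence nested. Their symmetric difference therefore has conditional probability at most $\alpha$ times the right side of (5). The first claim follows from **H.3** and inclusion–exclusion. ■

Fix $I$ and $\mu$ such that $z=\mu-\iota$ has all its entries at most $1/2$. Write $\hat G(b)=\hat G_I^{(r)}(b,\mu)$ and
$$G(u)=\mathbb E\,\ell_I(e^{z-u^\top X}),\qquad e(u)=G(u)-G(0).$$
Since $z\mapsto\ell_I(e^z)$ is convex and $\mathbb EX=0$, the function $e$ is convex and nonnegative.

**Lemma 2.** *Uniformly in $|u|\le\sqrt\sigma$, $|\mathbb E\hat G(\beta+u)-G(u)|\le CL\varepsilon$ and $\operatorname{Var}\hat G(\beta+u)\le CL/k$.*

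**Proof** – A summand of $k\hat G(\beta+u)$ equals
$$\int_0^\infty\mathbb I\{\exists j\in I:W_j\ge t-z_j+u_j^\top X\}\,dt.$$
By **H.1** and the Cauchy–Schwarz inequality, the values of $x$ with some $|u_j^\top x|>1$ or $|\ln c_j(x)|>L/2$ contribute negligibly. For the other values, the integrand vanishes for $t>2L$, because $E_j\le L$. By Lemma 1 and homogeneity, its conditional mean is $\alpha e^{-t}\ell_I(e^{z-u^\top x})$ up to $\alpha\tilde\omega(x)$. Integration gives the first bound. The second moment of a summand is at most $2L$ times its mean, plus a negligible term, which gives the second bound. ■

The next lemma shows that, apart from a linear term, the fluctuations of the criterion are small compared with $e$.

**Lemma 3.** *With high probability, there is a matrix $\zeta$, $|\zeta|\le\sigma$, such that for all $|u|\le10\sigma$:*

*(i) $|\hat G(\beta+u)-G(u)|\le\sigma^2+CL\varepsilon$;*

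*(ii) $|\hat G(\beta+u)-\hat G(\beta)-\langle\zeta,u\rangle-e(u)|\le\frac12\sqrt\sigma\,\{e(u)+e(-u)\}+\eta$.*

**Proof** – Let $P$ be the law of $(X,W)$ and $P_n$ the empirical measure of the block. Let $f(w)=\max_{j\in I}(w_j+z_j)_+$. Let $g(w)$ be the subgradient of $f$ equal to zero if $f(w)=0$, and otherwise to the basis vector of the first maximizing index. Put
$$D_u=f(W-u^\top X)-f(W),\qquad R_u=D_u+g(W)^\top u^\top X\ge0 .$$
Let $h_u$ be any of $(D_u)_+$, $(D_u)_-$ and $R_u$. Then $0\le h_u\le2\max_j|u_j^\top X|$.

Each set $H=\{h_u>t\}$ is a Boolean combination of at most $C$ half-spaces in $(X,W)$. These sets therefore have Vapnik–Chervonenkis dimension at most $Cp$. The relative deviation inequalities [1, Theorem 5.1] give, with high probability, for all such $H$ and all $\theta\in(0,1]$,
$$|P_nH-PH|\le\theta PH+CpL/(n\theta).\tag{6}$$

We integrate (6) over $0\le t\le\sigma L$ and treat larger $t$ separately. The norm bound for matrices with independent sub-Gaussian rows [23, Chapter 4] and a union bound give, with high probability,
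$$\sum_{i\in J}(v^\top X_i)^2\le C(p+L\,\#J)$$
for all subsets $J$ of the block and all $|v|\le1$. Take $v=u_j/(10\sigma)$ and $J=\{i:|v^\top X_i|>L/20\}$. Then $\#J\le Cp/L^2$ and $\sum_J|v^\top X_i|\le Cp$. Hence $\alpha^{-1}P_n(h_u-\sigma L)_+\le C\sigma p/k$, while $P(h_u-\sigma L)_+$ is negligible. Altogether,
$$\alpha^{-1}|(P_n-P)h_u|\le\theta\alpha^{-1}Ph_u+C\sigma^3/(L^2\theta).\tag{7}$$

The increment $D_u$ vanishes unless some $W_j\ge-3/2$ or some $|u_j^\top X|>1$. Thus $\alpha^{-1}P|D_u|\le C\sigma$ by Lemma 1. Part (i) follows from Lemma 2 and (7) with $\theta=\sigma/L$.

For (ii), let $\zeta=-\alpha^{-1}(P_n-P)Xg(W)^\top$. By Lemma 1, $\mathbb E|\zeta|^2\le Cp/k$, so $|\zeta|\le\sigma$ with high probability. We have
$$\hat G(\beta+u)-\hat G(\beta)=\alpha^{-1}PD_u+\langle\zeta,u\rangle+\alpha^{-1}(P_n-P)R_u .$$
By Lemma 2, $\alpha^{-1}PD_u=e(u)+\mathcal O(L\varepsilon)$. Also, $R_u\le R_u+R_{-u}=D_u+D_{-u}$. Apply (7) with $\theta=\sqrt\sigma/2$. ■

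The next two lemmas concern the preliminary estimators.

**Lemma 4.** *With high probability, $|\tilde\beta-\beta|\le\sigma$ and $|\tilde\iota-\iota|\le\sigma$.*

**Proof** – Let $X'=(X,-1)$. The gradient of the pilot objective at $(\beta_j,\iota_j)$ is
$$P_n\big[(c_j(X)-\alpha^{-1}\mathbb I\{E_j\ge0\})X'\big].$$
By Lemma 1 and **H.1**, its mean has norm at most $C\varepsilon$ and its total variance is at most $Cp/k$. Its norm is thus at most $C\sigma/L$ with high probability.

By **H.1** and the Paley–Zygmund inequality, $P(|v^\top X'|\ge c,\ c_j(X)\ge c)\ge2c$ for some $c>0$ and all unit vectors $v$. Since $pL/n\to0$, inequality (6) for these sets shows that their empirical probabilities are all at least $c$, with high probability. Now $e^x-1-x\ge\min(x^2,1)/3$. So at distance $t\le1$ from $(\beta_j,\iota_j)$, the objective exceeds its tangent by at least $c't^2$. At $t=\sigma/d$, it exceeds its value at $(\beta_j,\iota_j)$ by more than $1/n$. Convexity concludes the proof. ■

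**Lemma 5.** *Suppose **H.4** holds. For a fixed $p\times d$ matrix $b=\beta+u$, with high probability, $|\hat\Sigma^{(r)}(b)-u^\top u|\le C\varepsilon(|u|+\sigma)$. In particular, $|\check\mu-\iota-\ln y|\le C\varepsilon$.*

**Proof** – Under **H.4**, $\mathbb E[Xc_j(X)]=\beta_j$ and $\iota_j=|\beta_j|^2/2$. By Lemma 1, $|\mathbb EA_i-\beta|\le C\varepsilon$, and each column of $A_i$ has covariance at most $(C/\alpha)I_p$. The bias of $\hat\Sigma^{(r)}(b)$ is therefore at most $C\varepsilon(|u|+\varepsilon)$. By Hoeffding's decomposition, each entry has variance at most $C(|u|+\varepsilon)^2/k+Cp/k^2$. Apply Chebyshev's inequality. ■

For the lower bounds, we embed a regression model in $\mathcal P_s$. Let $w=1/L$ and $s'=(s-2)_+$. Call a density $f$ *regular* if $f(z)\le Ce^{-z^2/4}$ and its Hölder norm of order $s'$ is at most $C$. For $|\Delta|\le1$, consider
$$D=\Delta^\top X+Z,\qquad X\sim\mathcal N(0,I_p),\qquad Z\sim f\text{ independent of }X,\tag{8}$$
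and let $\Psi(f)=\mathbb E\min(1,e^{wZ}/\mathbb Ee^{wZ})$.

**Lemma 6.** *For regular $f$ and $|\Delta|\le1$, there is a law in $\mathcal P_s$ with $\Lambda(y)=w^{s+1}\Psi(f)$. Except with probability $o(1)$, a sample of size $4n$ from this law can be simulated from $N=\lceil Ck\rceil$ copies of $(X,D)$, in polynomial time and without knowing $f$ or $\Delta$.*

**Proof** – Let $\pi_1=y_1$, $\pi_2=y_2$, $\pi_j=e^{-2}y_j$ for $j\ge3$, and $K=100/\min_j\pi_j$. Draw a standard exponential variable $\mathcal E$ and a random set $\mathcal A$, independently of each other and of $(X,D)$. The set equals $\{1,\dots,d\}$ with probability $K\alpha w^{s+1}$, equals $\{j\}$ with probability $K\alpha(\pi_j-w^{s+1})$, and is empty otherwise. Put $Y_j=\mathcal E+wD\,\mathbb I\{j=2\}$ for $j\in\mathcal A$, and $Y_j=-\mathcal E$ otherwise. Only observations with $2\in\mathcal A$ need a copy of $D$. With high probability there are at most $5Kk$ of them, which proves the simulation claim.

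For $t_j\ge1$,
$$\mathbb P(Y_j>t_j\ \forall j\in I\,|\,x)=\mathbb P(I\subset\mathcal A)\ \mathbb E\Big[\min\big(1,\min_{j\in I}e^{wD\mathbb I\{j=2\}-t_j}\big)\,\Big|\,x\Big].$$
The truncation at $1$ matters only if $I=\{2\}$ and $wD>t_2$. For each $x$, its relative effect vanishes as $t_2\to\infty$. Thus, for $|I|\ge2$ and every $x$,
$$\Lambda_I(a|x)=w^{s+1}\,\mathbb E\min_{j\in I}\,(a_j/\pi_j)e^{Z^*\mathbb I\{j=2\}},\qquad Z^*=wZ-\ln\mathbb Ee^{wZ}.$$

Take $\beta_2=w\Delta$ and $\beta_j=0$ for $j\ne2$. The relative effect of the truncation is negligible for all $t_2\ge1$, both unconditionally and given $x$ with $|w\Delta^\top x|\le1/2$. For such $x$, we have $c_2(x)\ge1/2$, and both $\bar F_j(1)$ and $\bar F_j(1|x)$ exceed $20\alpha$. So **H.2** and **H.3** involve only thresholds above $1$, and they hold with negligible $\omega(x)$. The remaining $x$ have negligible probability, and $\omega(x)=(1+c_2(x))/\alpha$ suffices for them.

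For $z\in[-1,1]^d$, the coordinates $j\ge3$ can be dropped from the minimum. The function in **H.5** is then $w^{s+1}e^{z_1}g(z_2-z_1)$, where $g(t)=\mathbb E\min(1,e^{t+Z^*})$. Here $0\le g,g'\le1$, and $g'(t)-g''(t)$ is the density of $Z^*$ at $-t$. The Hölder norm of order $s$ of $g$ is thus at most $Cw^{-1-s'}$, and **H.5** holds. ■

The following computation gives the effect of an oscillation on $\Psi$. Let $\phi$ be the standard normal density.

**Lemma 7.** *Let $\varphi$ be either $\phi$ or its convolution with the uniform law on $[-\delta/2,\delta/2]$, $\delta\le1$. Define $z_0$ by $e^{wz_0}=\int e^{wz}\varphi(z)dz$. Let $\psi(t)=e^{-t^2/(2\lambda^2)}$ with $\lambda\le1$, or let $\psi\equiv1$ and $\lambda=1$. For $\nu>0$,*
$$\int(1-e^{w(z-z_0)})_+\,\varphi(z)\psi(z-z_0)\cos(\nu(z-z_0))\,dz=-\frac w{\nu^2}\Big\{\varphi(z_0)+\mathcal O\Big(\frac1{\lambda\nu}\Big)\Big\}.$$

**Proof** – The integral equals $\int_0^\infty g(t)\cos(\nu t)dt$ with $g(t)=(1-e^{-wt})\varphi(z_0-t)\psi(t)$. Three integrations by parts give $-g'(0)/\nu^2+\nu^{-3}\int_0^\infty g'''(t)\sin(\nu t)dt$. Finally, $g'(0)=w\varphi(z_0)$ and $\int_0^\infty|g'''|\le Cw/\lambda$. ■

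Note that $z_0\to0$. Moreover, if $\int e^{wz}f(z)dz-e^{wz_0}$ is negligible, then
$$\Psi(f)=1-\int(1-e^{w(z-z_0)})_+f(z)\,dz\tag{9}$$
up to a negligible term. The proof of the last lemma is given in the Appendix.

**Lemma 8.** *Let $a=a_n\to0$. Let $h=h_n$ be continuous with $|h|\le1$, and suppose that $\sup_x|\int h(x+\lambda t)\phi(t)dt|$ is negligible for some $\lambda=\lambda_n>0$. For $z\in\mathbb R^N$, put $\Pi(z)=\prod_i(1+ah(z_i))$. Let $\Phi(M)$ be the mean of $\Pi(Oz)\Pi(Oz')$, where $(z,z')$ has Gram matrix $NM$ and $O$ is a Haar orthogonal matrix. Then $\Phi(M)\to1$ uniformly over $M\succeq\lambda^2I_2$.*

### 5.2 Proof of main results

**Proof of Theorem 1** – By Lemma 4, the ball $|b-\tilde\beta|\le\sigma$ contains $\beta$ and lies within distance $2\sigma$ of it. Since $G(u)\ge G(0)$, Lemma 3(i) gives
$$M_I^{(r)}(\mu)=\ell_I(e^{\mu-\iota})+\mathcal O(\sigma^2+L\varepsilon)$$
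for any $\mu$ determined by earlier blocks with $\max_j(\mu_j-\iota_j)\le1/2$. Taking $I=\{j\}$ and $\mu=\tilde\iota$ shows that $\hat\iota=\iota+\mathcal O(\sigma^2+L\varepsilon)$. Then take $\mu=\hat\iota+\ln y$, and use the Lipschitz continuity of $\ell_I$ and (2). ■

**Proof of Theorem 2** – (i) Fix $I$ and $\mu=\check\mu$, and work on the events of Lemmas 1–5. Under **H.4**, $e(u)$ depends only on $u^\top u$, and we also write it $e[u^\top u]$. In particular $e$ is even, so the bound in Lemma 3(ii) is $\sqrt\sigma e(u)+\eta$. By convexity, $t\mapsto e[t\Sigma]$ is nondecreasing.

*Step 1: a central matrix exists.* Take $b=\beta$ and $\xi=\zeta$. If $v^\top v=v'^\top v'$, then
$$|\Gamma(v)-\Gamma(v')|\le2\sqrt\sigma e(v)+2\eta,\qquad(1-\sqrt\sigma)e(v)\le|\Gamma(v)|+\eta .$$
This proves (3).

Now put $u=\check b-\beta$ and $\Sigma=u^\top u$, so that $|u|\le2\sigma$. Let $\chi=\xi-\zeta$, where $\xi$ is associated with $\check b$, so that $|\chi|\le2\sigma$. Insert Lemma 3(ii), at $u$, $u+v$ and $u+v'$, into (3). Since $\sqrt\sigma|\langle\chi,v\rangle|\le C\eta$, we obtain
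$$|e(u+v)-e(u+v')-\langle\chi,v-v'\rangle|\le C\sqrt\sigma\{e(u+v)+e(u+v')+e(u)\}+C\eta\tag{10}$$
whenever $v^\top v=v'^\top v'$ and $|v|\le5\sigma$.

*Step 2: the bias is of second order.* Take $(v,v')=(u,-u)$ in (10). As $e(0)=0$ and $e(u)\le e(2u)$, we get $e(2u)\le C(\sigma^2+\eta)$. Hence
$$\sqrt\sigma\,e[t\Sigma]\le C\eta\quad\text{for }0\le t\le4.\tag{11}$$

*Step 3: doubling $\Sigma$ doubles the bias.* Let $S_0$ have $\Sigma^{1/2}$ in its last $d$ rows, and let $S_1$ have $\Sigma^{1/2}$ in the preceding $d$ rows, with zeros elsewhere. Put $u'=-u/2+(\sqrt3/2)S_1$. The matrices $u$, $u'$ and $u+u'$ all have Gram matrix $\Sigma$, and their columns are orthogonal to those of $S_0$.

Apply (10) to the pairs $(u',-u)$ and $(u'+S_0,-u+S_0)$. By (11),
$$e[\Sigma]=\langle\chi,u+u'\rangle+\mathcal O(\eta),\qquad e[2\Sigma]-e[\Sigma]=\langle\chi,u+u'\rangle+\mathcal O(\eta).$$
Therefore
$$e[2\Sigma]=2e[\Sigma]+\mathcal O(\eta).\tag{12}$$

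*Step 4: the effect of estimating $\Sigma$.* By Lemma 5, $S_0$ is feasible in (4). For any feasible $S$, the matrix $T=S^\top S$ satisfies $|T-\Sigma|\le2\sigma\eta$. Write $u=U\Sigma^{1/2}$, where $U$ has orthonormal columns and vanishes on the last $d$ rows. Put $h=U(\Sigma^{1/2}-T^{1/2})$. The operator norm inequality $\|\Sigma^{1/2}-T^{1/2}\|\le\|\Sigma-T\|^{1/2}$ gives $|h|\le C\sqrt{\sigma\eta}=o(\sigma)$. Since $\sigma^3\le\eta$, it follows that $\sigma|h|\le C\eta$.

Let $e_\pm=e(u+S_0\pm h)$, so that $e_-=e[\Sigma+T]$. The matrices $S_0+h$ and $S_0-h$ have the same Gram matrix. By (10) and (11), $e_+\le(1+C\sqrt\sigma)e_-+C\eta$. Convexity now gives
$$e[2\Sigma]=e(u+S_0)\le\tfrac12(e_++e_-)\le(1+C\sqrt\sigma)\,e[\Sigma+T]+C\eta .$$
Using (11) again,
$$e[\Sigma+T]\ge e[2\Sigma]-C\eta.\tag{13}$$

*Step 5: conclusion.* The linear term of Lemma 3(ii) cancels in $V$, so
$$|V(S)-e[\Sigma+T]+e[\Sigma]|\le\sqrt\sigma\,e[\Sigma+T]+C\eta .$$
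By (11)–(13), $V(S)\ge e[\Sigma]-C\eta$ for every feasible $S$, and $V(S_0)\le e[\Sigma]+C\eta$. The minimum in (4) is thus $e[\Sigma]+\mathcal O(\eta)$.

The matrix $\check b$ is independent of $\mathcal B_4$. By Lemmas 2 and 5, with high probability,
$$\hat G_I^{(4)}(\check b,\check\mu)=\ell_I(y)+e[\Sigma]+\mathcal O(\eta).$$
Hence $\check\ell_I=\ell_I(y)+\mathcal O(\eta)$, and (2) proves (i).

(ii) Let $\Sigma=(\tilde\beta-\beta)^\top(\tilde\beta-\beta)$. By Lemma 5, the matrix $\tilde\beta-\beta+\sqrt i\,\bar S$ has Gram matrix $T_i=(i+1)\Sigma+\mathcal O(\sigma\varepsilon)$. By Lemmas 2 and 5 and by (2), the $i$-th inner sum defining $\bar\Lambda(y)$ equals, with high probability,
$$\mathbb E\Lambda(y_1e^{Z_1},\dots,y_de^{Z_d})+\mathcal O(L\varepsilon),\qquad Z\sim\mathcal N(0,T_i).$$
By **H.5** and Taylor's formula, this expectation is $Q(T_i)+\mathcal O(\sigma^s)$. Here $Q$ is a polynomial of degree at most $q$, with bounded coefficients and $Q(0)=\Lambda(y)$. The difference of order $q+1$ of $t\mapsto Q(t\Sigma)$ vanishes, that is,
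$$\sum_{i=0}^q(-1)^i\binom{q+1}{i+1}Q((i+1)\Sigma)=Q(0).$$
The error is therefore $\mathcal O(\sigma^s+L\varepsilon)$. ■

**Proof of Theorem 3** – By Lemma 6 and the two-point testing bound, it suffices to find two regular densities and a prior on $\Delta$ with the following properties. The values of $\Psi$ are suitably separated, the prior puts mass $1-o(1)$ on $|\Delta|\le1$, and the two laws of $N$ observations from (8) are at total variation distance $o(1)$.

For the term $k^{-1/2}$, take $\Delta=0$ and centered normal densities with standard deviations $\varsigma=1$ and $\varsigma=1+1/(L\sqrt k)$. The total Kullback–Leibler divergence is $\mathcal O(L^{-2})$. Since $\Psi=2\int_{w\varsigma/2}^\infty\phi$, the separation is of order $L^{-2}k^{-1/2}$. This settles the case $p<\sqrt k$.

Now let $p\ge\sqrt k$. Take the prior $\Delta\sim\mathcal N(0,\tau^2I_p)$ with $\tau^2=1/(4N)$. Put $z_0=w/2$ and
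$$\lambda=\frac{\tau\sqrt p}L,\qquad\delta=\frac\lambda L,\qquad a=\delta^{\max(1/2,\,s-2)},\qquad h(z)=e^{-(z-z_0)^2/(2\lambda^2)}\cos\frac{z-z_0}\delta .$$
The product of the envelope of $h$ with a normal density of variance $\lambda^2$ is a normal density of variance $\lambda^2/2$, multiplied by a constant at most one. So the mean of $h$ under any normal law of variance at least $\lambda^2$ is at most $e^{-L^2/4}$ in absolute value.

Let $f_0=\phi$ and $f_1\propto\phi(1+ah)$. Both are regular, and the normalizing constant of $f_1$ is one up to a negligible term. By (9) and Lemma 7,
$$\Psi(f_1)-\Psi(f_0)\ge c\,aw\delta^2\ge L^{-C}(p/k)^{\max(5/4,\,s/2)}.$$

Write the data as $\mathbf D=\mathbf X\Delta+Z$, with $Z\in\mathbb R^N$. Up to a factor $1+o(1)$, the likelihood ratio of the two mixtures is $\mathcal L=\mathbb E[\Pi(Z)|\mathbf X,\mathbf D]$. Here and below, expectations are taken under $f_0$. Since $\mathbb E\mathcal L\to1$, it suffices to prove that $\mathbb E\mathcal L^2\le1+o(1)$.

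Let $\Delta'$ be a second, conditionally independent draw from the posterior, and put $u=\Delta-\Delta'$ and $Z'=Z+\mathbf Xu$. Then $\mathbb E\mathcal L^2=\mathbb E[\Pi(Z)\Pi(Z')]$. Let $\mathcal G$ be the event that all singular values of the standard Gaussian matrix $[\mathbf X,Z]$ lie in $[\sqrt N/2,2\sqrt N]$. We split the expectation into three parts.

*The complement of $\mathcal G$.* Since $p=o(N)$, it has probability at most $e^{-cN}$. Its contribution is at most $(1+a)^{2N}e^{-cN}\to0$.

*The event $\mathcal G\cap\{|u|\le\tau\sqrt p/4\}$.* On $\mathcal G$, the posterior covariance $\tau^2(I_p+\tau^2\mathbf X^\top\mathbf X)^{-1}$ is at least $\tau^2I_p/2$. The conditional density of $u$ given $(\mathbf X,Z,\Delta)$ is thus at most $(\pi\tau^2)^{-p/2}$. For nonrandom $u$, independence of the rows and the Cauchy–Schwarz inequality give
$$\mathbb E[\Pi(Z)\Pi(Z+\mathbf Xu)]\le(1+Ca^2\lambda+2e^{-L^2/4})^N=e^{o(p)},$$
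because $Na^2\lambda\le N\lambda^2=p/(4L^2)$. The ball of radius $\tau\sqrt p/4$ has volume at most $(\pi e\tau^2/8)^{p/2}$. The contribution is therefore at most $(e/8)^{p/2}e^{o(p)}\to0$.

*The event $\mathcal G\cap\{|u|>\tau\sqrt p/4\}$.* For $t^2+t'^2=1$,
$$|tZ+t'Z'|^2\ge\frac N4\{t'^2|u|^2+(t+t')^2\}\ge N\lambda^2 .$$
So the Gram matrix $NM$ of $(Z,Z')$ satisfies $M\succeq\lambda^2I_2$. The posterior depends on the data only through $\mathbf X^\top\mathbf X$ and $\mathbf X^\top\mathbf D$. Hence $(OZ,OZ')$ has the same law as $(Z,Z')$ for every orthogonal $O$. The contribution is then at most $\mathbb E[\Phi(M)\mathbb I\{M\succeq\lambda^2I_2\}]$, which is at most $1+o(1)$ by Lemma 8. ■

**Proof of Theorem 4** – If $(p/k)^{\max(1,s/2)}=\mathcal O(k^{-1/2})$, Theorem 3 applies. Otherwise this term dominates for all large $n$, and $p\ge\sqrt k$. Given an instance of **H.6** in dimension $m$, take for $n$ a fixed power of $m$, so large that $m<p$ and $m^{\max(1,s/2)}\le n^{\gamma/2}$. Put
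$$\tau^2=1/(4N),\qquad\delta=\tau\sqrt{p/(4m)},\qquad a=\delta^{s'}.$$
Let $\varphi$ be the convolved density of Lemma 7, with its point $z_0$. For a chosen $\theta\in\{0,1/2\}$, we transform $N$ pairs $(V_i,U_i)$ into regression data. The construction aborts with probability $o(1)$, in which case the estimate is set to zero.

*Step 1: a Gaussian secret.* Draw $r$ distributed as the norm of a $\mathcal N(0,\tau^2I_p/2)$ vector, and abort if $r^2<\delta^2m=\tau^2p/4$. Extend each $V_i$ by $p-m$ independent standard normal coordinates, and add $\delta^{-1}(r^2-\delta^2m)^{1/2}V_{i,m+1}$ to $U_i$. Let $X_i=OV_i$, with a single Haar orthogonal matrix $O$. Finally, replace each $U_i$ by a new uniform variable, independently with probability $1-a$.

In case (b), we now have $\delta U_i=\Delta_0^\top X_i+\delta e_i'\bmod\delta$. Up to total variation $o(1)$, the variables $\Delta_0$, $\mathbf X$ and $e_1',\dots,e_N'$ are independent, $\Delta_0\sim\mathcal N(0,\tau^2I_p/2)$, and $\mathbf X$ is standard Gaussian. Each $e_i'$ has the following density on $\mathbb R/\mathbb Z$:
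$$\varpi(t)=1+2a\sum_{j\ge1}e^{-\pi^2j^2/8}\cos(2\pi jt).$$

*Step 2: the responses.* Abort if $\|\mathbf X\|>2\sqrt N$. Otherwise $J=(I_p+\tau^2\mathbf X^\top\mathbf X)^{-1}\succeq I_p/2$. Given $\mathbf X$, draw independently
$$\Delta_1\sim\mathcal N\big(0,\tau^2(J-I_p/2)\big),\qquad R\sim\mathcal N\big(0,(I_N+\tau^2\mathbf X\mathbf X^\top)^{-1}\big).$$
Let $R_i^*$ be the point of $z_0+\Delta_1^\top X_i+\delta(U_i+\theta+\mathbb Z)$ nearest to $R_i$. Output $\mathbf X$ and $\mathbf D=R^*+\tau^2\mathbf X\mathbf X^\top R$.

In case (a), the law of the output does not depend on $\theta$. In case (b), define
$$\Delta=\Delta_0+\Delta_1+\tau^2\mathbf X^\top R,\qquad Z^0=R-\mathbf X(\Delta_0+\Delta_1).$$
Given $\mathbf X$, we have $\operatorname{Var}(\Delta_0+\Delta_1)=\tau^2J$, $\operatorname{Var}R=I_N-\tau^2\mathbf XJ\mathbf X^\top$ and $(\operatorname{Var}R)\mathbf X=\mathbf XJ$. It follows that
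$$\operatorname{Var}\Delta=\tau^2I_p,\qquad\operatorname{Var}Z^0=I_N,\qquad\operatorname{Cov}(Z^0,\Delta)=0 .$$
These vectors are centered and jointly Gaussian given $\mathbf X$. They are therefore independent of each other, of $\mathbf X$ and of the $e_i'$.

The residual $D_i-\Delta^\top X_i$ is the point of $z_0+\delta(e_i'+\theta+\mathbb Z)$ nearest to $Z_i^0$. So, up to total variation $o(1)$, the output follows (8) with a random $\Delta$, $|\Delta|\le1$, and with the regular density
$$f_\theta(z)=\varphi(z)\,\varpi\big((z-z_0)/\delta-\theta\big).$$

*Step 3: the test.* Since $|\int e^{(w+\mathrm i\nu)z}\varphi(z)dz|\le Ce^{-\nu^2/2}$, formula (9) applies to $f_\theta$. Only odd $j$ contribute to $f_0-f_{1/2}$, all with the same sign. Lemma 7 with $\nu=2\pi j/\delta$ gives $\Psi(f_0)-\Psi(f_{1/2})\ge c\,aw\delta^2$. By Lemma 6, the corresponding values of $\Lambda(y)$ differ by at least
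$$L^{-C}\{p/(km)\}^{\max(1,s/2)}>2n^{-\gamma}\rho_n(\max(s,2)).$$

Suppose that an estimator $T_n$ as in the statement exists. Run the construction on two disjoint sets of pairs with independent randomness, once with $\theta=0$ and once with $\theta=1/2$. Apply the simulation of Lemma 6 and then $T_n$ to each output. Declare case (b) if the first estimate exceeds the second.

In case (a), the two estimates are independent and identically distributed, so this happens with probability at most $1/2$. In case (b), the runs are independent given $v$, and each is accurate with probability at least $3/4-o(1)$. Case (b) is then declared with probability at least $9/16-o(1)$. The procedure takes time polynomial in $m$, which contradicts **H.6**. ■

**Proof of Corollary 1** – We have $(p/k)^{t/2}=\mathcal O(k^{-1/2})$ if $\kappa_2\le1-1/t$. Otherwise $(p/k)^{t/2}$ exceeds $k^{-1/2}$ by a power of $n$. Apply Theorems 1–4. ■

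## Appendix

**Proof of Lemma 8** – Take any sequence of matrices $M\succeq\lambda^2I_2$. For $\xi\in\mathbb R^2$, let
$$g(\xi)=(1+ah(z))(1+ah(z')),\qquad(z,z')^\top=M^{1/2}\xi .$$
Let $P_0=\mathcal N(0,I_2)$ and $F(t)=\int g(\xi+t)P_0(d\xi)$. The law $\mathcal N(0,M)$ is the convolution of $\mathcal N(0,\lambda^2I_2)$ with another Gaussian law. By the assumption on $h$, $\sup_t|F(t)-1|$ is therefore negligible.

Since $0\le g\le4$, the derivatives of $F$ of order at most four are bounded by absolute constants. Comparing derivatives with finite differences of step $n^{-A}$, for arbitrary $A$, shows that $\nabla^2F(0)$ is negligible. Let $P_1$ have density $g/F(0)$ with respect to $P_0$. Under $P_1$, the matrix $\xi\xi^\top-I_2$ has the negligible mean $\nabla^2F(0)/F(0)$.

For $r\in\{0,1\}$, let $\vartheta_r$ be the density of $N^{-1/2}\sum_{i=1}^N(\xi_i\xi_i^\top-I_2)$ on the three-dimensional space of symmetric matrices, when the $\xi_i$ are independent with law $P_r$. Under $P_0$, given this sum, the $N\times2$ matrix of the $\xi_i$ is uniform on its orbit under the orthogonal group. For the continuous versions of the densities, this gives
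$$\Phi(M)=F(0)^N\,\vartheta_1(0)/\vartheta_0(0).$$
As $F(0)^N\to1$, it remains to show that $\vartheta_0(0)$ and $\vartheta_1(0)$ have the same positive limit.

Let $\varphi_r$ be the characteristic function of $\xi\xi^\top-I_2$ under $P_r$. We have $dP_1/dP_0=1+\mathcal O(a)$ uniformly. So the covariance under $P_1$ tends to the nonsingular covariance under $P_0$, the third moments are bounded, and $\sup|\varphi_1-\varphi_0|\to0$. By Taylor's formula, both functions $\varphi_r(t/\sqrt N)^N$ converge pointwise to the same Gaussian characteristic function. For some $c_0>0$, they are bounded in modulus by $e^{-c|t|^2}$ on $|t|\le c_0\sqrt N$.

Under $P_0$, the sum of three matrices $\xi_i\xi_i^\top$ has a Wishart law with three degrees of freedom, whose density is bounded. Under $P_1$, its density is at most a constant times that one. Plancherel's identity gives $\int|\varphi_r|^6\le C$. The Riemann–Lebesgue lemma, applied to $\varphi_0^3$, then gives $\sup_{|t|\ge c_0}|\varphi_r(t)|\le1-c$ for both $r$ and all large $n$.

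The region $|t|>c_0\sqrt N$ thus contributes at most $CN^{3/2}(1-c)^{N-6}$ to the Fourier inversion formula for $\vartheta_r(0)$. Dominated convergence on the remaining region completes the proof. ■
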